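\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,listings}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Convex Optimization In The Memory Of Gradient Descent\\
With Subpolynomial Dependence On The Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

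\begin{document}
\maketitle

\begin{abstract}
Gradient descent minimizes a Lipschitz convex function in $N$ dimensions to accuracy $\eps$ with $O(N\log\frac1\eps)$ bits of memory and $O(\eps^{-2})$ queries.
Cutting-plane methods need only $O(N\log\frac1\eps)$ queries, but they store a matrix.
Woodworth and Srebro asked whether gradient descent can be beaten within its own memory, and Blanchard proved that for the closely related feasibility problem it essentially cannot.
We show that for convex optimization it can.
For $\eps\le1/N$ we give a randomized algorithm with $O(N\log\frac1\eps)$ bits of memory whose number of queries and running time are
$\exp O\big(\sqrt{\log(1/\eps)\log(N\log(1/\eps))}\big)$.
This is $\eps^{-o(1)}$ whenever $1/\eps$ is superpolynomial in $N$, so no memory--query lower bound for convex optimization can be a fixed power of $1/\eps$ in that range.
The algorithm uses only function values and needs no smoothness.
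Its main tool is a way to store an $N\times N$ preconditioner as one \emph{anchor} point, a seed and $N$ \emph{pointers}, from which the rows are recovered by querying the function again.
We also obtain an anytime and scale-free online learner with linear memory and regret $T^{o(1)}$ on any fixed Lipschitz convex loss.
\end{abstract}

\section{INTRODUCTION}

Consider a learner that picks points $x_1,x_2,\dots$ in the unit ball of $\Reals^N$ and pays a convex loss for each.
\citet{orseau2021} develop tools that make such learners anytime, scale-free and able to exploit easy data.
They require the learner to stay as light as gradient descent: it updates a few vectors and never forms a matrix.
Their isotuning rule learns one scale, the size of the losses.
But a convex loss has a different scale in every direction, and it takes an $N\times N$ matrix to write these down.
How much must a learner lose by doing without that matrix?

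This question is already open for the easiest data, the same $1$-Lipschitz loss in every round.
There are two classical ways to find a point whose loss is within $\eps$ of the minimum \citep{nemirovski1983,woodworth2019,blanchard2024}:
\begin{align*}
\text{gradient descent:}&\quad O(N\log\tfrac1\eps)\text{ bits},&&O(\eps^{-2})\text{ queries},\\
\text{cutting planes:}&\quad O(N^2\log\tfrac1\eps)\text{ bits},&&O(N\log\tfrac1\eps)\text{ queries}.
\end{align*}
The memory of gradient descent is optimal, since that many bits are needed to write the answer.
\citet{woodworth2019} posed the trade-off between these two methods as an open problem, including whether fewer queries are possible with linear memory.
Nearly all progress since has been on lower bounds.
Most notably, \citet{blanchard2024} showed that finding a point of a convex set from a separation oracle takes $\eps^{-2+o(1)}$ queries with near-linear memory, up to a factor $N$, in the range $N^{-1/2}\ge\eps\ge\exp(-N^{o(1)})$.
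To our knowledge, no algorithm with $N^{2-\Omega(1)}$ bits was known to avoid a polynomial dependence on $1/\eps$ in this range, for either problem.
(Section~\ref{sec:related} has more details.)

We show that for convex optimization the exponent $2$ can be replaced by $o(1)$.
For $\eps\le1/N$ and $\Lambda=\Theta(\log\frac1\eps)$, our algorithm (Theorem~\ref{thm:main}) uses
\begin{equation}\label{eq:intro}
O(N\Lambda)\text{ bits}\qquad\text{and}\qquad \exp O\Big(\sqrt{\Lambda\log(N\Lambda)}\Big)\text{ queries}.
\end{equation}
For instance, for a constant $K$ and $\eps=N^{-K}$ it makes $N^{O(\sqrt K)}$ queries where gradient descent makes $N^{2K}$.
In addition,
(i) the two bounds also cover all the working memory and the running time,
(ii) only function values with $O(\Lambda)$ bits of precision are needed,
(iii) the domain can be any convex body with known inner and outer balls, and
(iv) the Lipschitz constant need not be known (Theorem~\ref{thm:regret}).

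The idea is that the matrix of scales can be read from the loss whenever it is needed, provided that we remember where to look.
We show that there is a single point, the \emph{anchor}, around which the gradients span every steep direction.
Moreover, $N$ points of a pseudo-random sequence near the anchor suffice.
The anchor, the seed and $N$ indices then stand for an $N\times N$ preconditioner.
\emph{Finding} a preconditioner that improves the conditioning by a factor $R^{\Omega(1)}$ costs $R^{O(1)}$ queries, which by itself is no better than gradient descent.
But \emph{applying} it costs only $(N\Lambda)^{O(1)}$, whatever $R$ is.
When preconditioners are stacked, only the costs of applying them multiply.
The total is therefore
\[
R^{O(1)}\cdot(N\Lambda)^{O(\Lambda/\log R)},
\]
and choosing $R$ to equate the two factors gives \eqref{eq:intro}.

We do not obtain a bound polynomial in $N$ and $\log\frac1\eps$, and whether one is possible remains open.
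The constant in our exponent is also large, so the algorithm is not a practical replacement for gradient descent.

Section~\ref{sec:theory} builds the tools: anchors, pointers, layers and stacks.
Section~\ref{sec:applications} applies them to minimization and to scale-free regret.
Section~\ref{sec:related} discusses the literature and the origin of each ingredient.

\section{NOTATION AND BACKGROUND}\label{sec:notation}

Throughout, $N\ge2$, $[N]=\{1,\dots,N\}$, and $\log$ is in base $2$.
The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\ball$, and $e_1,\dots,e_N$ is the standard basis.
A \emph{body} is a compact convex set with non-empty interior.
The gauge of a body $\K$ with $0$ in its interior is $\gamma_\K(v)=\inf\{s>0:v\in s\K\}$.
It is convex, and it is $1$-Lipschitz if $\ball\subseteq\K$.

\begin{assumption}[Normalized loss]\label{ass:loss}
The function $f:\Reals^N\to\Reals\cup\{+\infty\}$ is convex and lower semicontinuous, with $f(0)=0$, $f\le1$ on $\ball$, and $f=+\infty$ outside $D\ball$ for a known integer $D\ge1$.
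A \emph{query} consists of a dyadic point $x$ and an integer $b$, and returns $\min\{f(x),2\}$ to within $2^{-b}$.
The same query always returns the same answer.
\end{assumption}

Such an $f$ has a minimizer $x^*$. Since $0$ lies between $x^*$ and $-x^*/D\in\ball$, convexity gives $f(x^*)\ge-D$.
A $1$-Lipschitz convex function on $\ball$ satisfies the assumption with $D=1$ after subtracting its value at $0$, which only needs to be stored modulo $4$.
Linear optimization over a body $\ball\subseteq\mathcal X\subseteq D\ball$ given by a membership oracle is another special case.

Memory is counted in bits and includes all workspace.
A random bit can be reused only if it is stored.
For a target accuracy $\eps\in(0,1]$, define
\begin{equation}\label{eq:parameters}
\Lambda=\Big\lceil\log\frac{ND}{\eps}\Big\rceil,\qquad
k=16\Big\lceil C_0\sqrt{\Lambda\log(N\Lambda)}\Big\rceil,\qquad
R=2^k,\qquad \lambda=R^{7/8},
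\end{equation}
where $C_0$ is a large absolute constant.
Since $\log(N\Lambda)\le2\Lambda$, we have $k=O(\Lambda)$ and $R\ge(N\Lambda)^{C_0}$.
We use this, without further comment, to bound fixed polynomials in $N$, $\Lambda$ and $k$ by fixed positive powers of $R$.

A \emph{$b$-bit vector} has coordinates in $2^{-b}\mathbb Z\cap[-2^b,2^b]$, and it is \emph{short} if $b=O(k)$.
A function is \emph{available} if a deterministic routine evaluates it at short vectors to any prescribed accuracy $R^{-O(1)}$.
When a statement counts calls to a routine, its bounds on time and memory exclude the work inside those calls.

\begin{definition}[Round bodies and tests]
A body $\K$ is \emph{$\kappa$-round} if $2\ball\subseteq\K\subseteq\kappa\ball$.
A \emph{test} for $\K$ is a deterministic routine that takes a \emph{precision} $b$ and a $b$-bit vector $y$, and accepts or rejects.
It must accept if $y+2^{-b}\ball\subseteq\K$, and reject if $y+2^{-b}\ball$ is disjoint from $\K$.
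\end{definition}

Let $U,U'$ be independent and uniform on $[0,1]^N$, and let $\pi$ be the density of $(NU+U')/(N+1)$.
It is a product of $N$ trapezoids of height $1+1/N$ and slope $(N+1)(1+1/N)$.
Hence $\pi$ is Lipschitz, vanishes outside $[0,1]^N$, and satisfies $\pi\le e$ and $\|\nabla\pi\|\le6N^2$.
For a convex $1$-Lipschitz $h$, let $h_\delta(x)=\int h(x+\delta z)\pi(z)\,dz$.
This function is convex and twice continuously differentiable, $|h_\delta-h|\le\delta\sqrt N$, and
$\nabla^2h_\delta(x)=-\frac1\delta\int\nabla h(x+\delta z)\nabla\pi(z)^\top dz$.
In particular, for all $v$,
\begin{equation}\label{eq:hessian}
v^\top\nabla^2h_\delta(x)\,v\ \le\ \frac{6N^2}{\delta}\,\|v\|\ \E\,|\ip{\nabla h(x+\delta U),v}|\,.
\end{equation}

We need five subroutines. They use standard techniques, and Appendix~\ref{apdx:routines} proves them with the memory bounds stated here.

\begin{lemma}[Gauges]\label{lem:gauge}
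Let $\K$ have a test, let $\K'=\K\cap R\ball$, and let $c$ be short with $c+\ball\subseteq\K'$.
Then $\gamma_{\K'-c}$ is available.
An evaluation takes $O(k)$ tests at precision $O(k)$, time $(Nk)^{O(1)}$ and $O(Nk)$ bits.
\end{lemma}

\begin{lemma}[Finite differences]\label{lem:fd}
Let $h$ be convex, $1$-Lipschitz and available, and let $\tau\in[R^{-O(1)},\frac12]$ be a power of two.
Let $\hat\nabla_\tau h(y)$ have coordinates $(\hat h(y+\tau e_j)-\hat h(y))/\tau$, where $\hat h$ is the value computed to accuracy $\tau^2$.
These coordinates lie in $[-2,2]$.
If $y$ is uniform on a translate of $[0,\delta]^N$ with $\delta\le1$, then
\[
\E\,\sup_{y'}\|\hat\nabla_\tau h(y')-\nabla h(y)\|\ \le\ 6N\tau/\delta\,,
\]
where $y'$ ranges over the short vectors within distance $\tau^2$ of $y$.
\end{lemma}

\begin{lemma}[Slow minimization]\label{lem:slow}
Fix a constant $r$. Let $h$ be convex, $1$-Lipschitz and available, let $\delta,\mu\in[R^{-r},1]$ be powers of two, and let $w\in\ball$ be short.
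With probability at least $1-R^{-4}$, one can find a short vector within $R^{-r}$ of the minimizer of $h_\delta(x)+\frac\mu2\|x\|^2-\ip{w,x}$, using $R^{O(1)}$ time and evaluations, and $O(Nk)$ bits.
\end{lemma}

\begin{lemma}[Support points]\label{lem:support}
Let $\K\supseteq2\ball$ have a test, let $\K'=\K\cap R\ball$, and let $g\in2\ball$ be short.
With probability at least $1-R^{-4}$, one can find a short $y\in\K'$ with $\ip{g,y}\ge\frac12\max_{\K'}\ip{g,\cdot}-1$, using $R^{O(1)}$ time and tests at precision $O(k)$, and $O(Nk)$ bits.
\end{lemma}

\begin{lemma}[Linear algebra]\label{lem:algebra}
Let $b\ge k$, and let $G$ be an $N\times N$ matrix whose rows are $b$-bit vectors supplied on request.
Then $\det G$ can be computed exactly with $(Nb)^{O(1)}$ time and requests, and $O(Nb)$ bits.
If $\|G^{-1}\|\le2^{O(b)}$ and $y$ is a $b$-bit vector, then $G^{-1}y$ can be computed to accuracy $2^{-O(b)}$ within the same bounds.
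\end{lemma}

\section{GENERAL THEORY}\label{sec:theory}

The goal of this section is to make a badly conditioned body round by an affine map that is never written down.
We first treat norms (Sections~\ref{sec:anchors} and~\ref{sec:pointers}), and then general bodies (Sections~\ref{sec:layers} and~\ref{sec:stacks}).

\subsection{Anchors}\label{sec:anchors}

Every gradient $g$ of a norm $F$ satisfies $|\ip{g,v}|\le F(v)$ for all $v$.
So any collection of gradients bounds $F$ from below.
We want a collection that also bounds it from above, and that is taken at points which are cheap to describe.

\begin{example}
Let $F(v)=\max\{\|Pv\|,\ \rho\|v-Pv\|\}$, where $P$ projects on an unknown subspace of dimension $N/2$ and $\rho$ is small.
At a random point of $\ball$ the second term is active with probability exponentially small in $N$, so the gradients there miss half of the directions.
But both terms are active at random points of $x+\ball$, for a suitable $x$ with $Px=0$ and $\|x\|$ of order $1/\rho$.
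Remembering this one point gives access to all $N$ directions.
\end{example}

The next theorem shows that every norm has such a point, and that a random linear tilt finds it.
Recall that $F_1$ is the smoothing of $F$ with $\delta=1$.
Define the \emph{anchor} with tilt $w$ as
\begin{equation}\label{eq:anchor}
x(w)=\argmin_{x\in\Reals^N}\Big\{F_1(x)+\frac{\|x\|^2}{2R}-\ip{w,x}\Big\}.
\end{equation}

\begin{theorem}[Anchor]\label{thm:anchor}
Let $F$ be a norm with $F\le\|\cdot\|$, and let $w=z/\sqrt R$ with $z\sim\pi$.
With probability at least $3/4$, simultaneously for all $v\in\Reals^N$,
\begin{equation}\label{eq:anchor_bound}
F(v)^2\ \le\ 288\,N^6\sqrt R\ \|v\|\,\Big(\E_U\,|\ip{\nabla F(x(w)+U),v}|+\frac{\|v\|}{R}\Big).
\end{equation}
\end{theorem}
\begin{proof}
By the theorem of \citet{john1948}, there is a symmetric positive definite $A$ with $\|Av\|\le F(v)\le\sqrt N\|Av\|$ for all $v$.
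Then $A\preceq I$, so
\begin{equation}\label{eq:john}
F(v)^2\ \le\ N\,v^\top A^2v\ \le\ N\,v^\top Av\,.
\end{equation}
Compare the objective in \eqref{eq:anchor} at $x=x(w)$ and at $0$.
Using $|F_1-F|\le\sqrt N$ and $\|w\|^2\le N/R$,
\begin{equation}\label{eq:height}
\|Ax\|\ \le\ F(x)\ \le\ 2\sqrt N+\ip{w,x}-\frac{\|x\|^2}{2R}\ \le\ 2\sqrt N+\frac{R\|w\|^2}{2}\ \le\ 2N\,.
\end{equation}
The map $w\mapsto x(w)$ is the inverse of $x\mapsto\nabla F_1(x)+x/R$.
It is therefore continuously differentiable, with Jacobian $H^{-1}$, where $H=\nabla^2F_1(x(w))+I/R$.
Thus $\tr(AH^{-1})$ is the divergence of $w\mapsto Ax(w)$.
Integrating by parts and using \eqref{eq:height},
\[
\E\,\tr(AH^{-1})\ =\ -\sqrt R\int_{[0,1]^N}\ip{A\,x(z/\sqrt R),\nabla\pi(z)}\,dz\ \le\ 12N^3\sqrt R\,.
\]
This is also the trace of the positive definite matrix $H^{-1/2}AH^{-1/2}$.
By Markov's inequality, with probability at least $3/4$ all the eigenvalues of that matrix are at most $48N^3\sqrt R$, that is,
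$A\preceq48N^3\sqrt R\,H$.
Substitute this in \eqref{eq:john} and bound $v^\top Hv$ with \eqref{eq:hessian}.
\end{proof}

\subsection{Pointers}\label{sec:pointers}

The gradients that matter in \eqref{eq:anchor_bound} may be rare, but only polynomially so in $R$.
They can therefore be found by scanning a pseudo-random sequence of length $R^{O(1)}$.
Once found, each is identified by an index of $O(k)$ bits.

Fix a prime $p\in[R^{22},2R^{22}]$, found once by trial division, and let $m=8R^4$ and $\tau=R^{-10}$.
For a short vector $a$ and seeds $\alpha,\beta\in\{0,\dots,p-1\}^N$, define
\begin{equation}\label{eq:candidates}
g_i=\hat\nabla_\tau F\Big(a+\frac{(\alpha+i\beta)\bmod p}{p}\Big),\qquad i\in[m],
\end{equation}
where the coordinates of the argument are rounded down to multiples of $R^{-22}$.
The \emph{candidates} are $g_1,\dots,g_m$ and $e_1/R,\dots,e_N/R$.
Algorithm~\ref{alg:pointers} selects $N$ candidates as the rows of a matrix $G$.
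It stores only their indices, and recomputes a row whenever Lemma~\ref{lem:algebra} requests it.

\begin{algorithm}[ht]
\begin{lstlisting}
def pointers($F$):
  repeat $4k$ times:
    draw $z\sim\pi$; compute $a$ within $R^{-21}$ of $x(z/\sqrt R)$  # anchor
    draw $\alpha,\beta$ uniformly  # seeds
    $G=I/R$
    while replacing a row by a candidate more than doubles $|\det G|$:
      make this replacement
    if $F(G^{-1}e_j)$, computed to within $1$, is $\le\lambda/(4N)$ for all $j$:
      return $a,\alpha,\beta$ and the indices of the rows of $G$
  fail
\end{lstlisting}
\caption{Finding a preconditioner with a description of $O(Nk)$ bits.}
\label{alg:pointers}
\end{algorithm}

\begin{theorem}[Pointers]\label{thm:pointers}
Let $F$ be an available norm with $\|\cdot\|/R\le F\le\|\cdot\|$.
Algorithm~\ref{alg:pointers} uses $R^{O(1)}$ time and evaluations, and $O(Nk)$ bits.
With probability at least $1-R^{-3}$, it returns the description of a matrix $G$ such that
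\begin{equation}\label{eq:sandwich}
\tfrac12\|Gv\|_\infty\ \le\ F(v)\ \le\ \tfrac\lambda2\|Gv\|_\infty\qquad\text{for all }v\in\Reals^N.
\end{equation}
Each row of $G$ is short and can be recomputed exactly with $N+1$ evaluations of $F$ and time $(Nk)^{O(1)}$.
\end{theorem}
\begin{proof}
\emph{Resources.}
The map $w\mapsto x(w)$ is $R$-Lipschitz, so it suffices to draw $z$ to $O(k)$ bits and to apply Lemma~\ref{lem:slow}.
Initially $|\det G|=R^{-N}$, and always $|\det G|\le(2\sqrt N)^N$, so there are $O(Nk)$ replacements.
Each is found by computing at most $N(m+N)$ determinants with Lemma~\ref{lem:algebra}.
The last claim of the theorem follows from \eqref{eq:candidates}, since the routine for $F$ is deterministic.

When the while loop ends, Cramer's rule shows that every candidate is a combination of the rows of $G$ with coefficients in $[-2,2]$.
Hence, for all $v$,
\begin{equation}\label{eq:spanner}
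\max_{i\in[m]}|\ip{g_i,v}|\le2N\|Gv\|_\infty\qquad\text{and}\qquad\|v\|\le2N^{3/2}R\,\|Gv\|_\infty\,.
\end{equation}
In particular $\|G^{-1}\|\le R^2$, so Lemma~\ref{lem:algebra} also applies to the final check.

\emph{Accuracy of the candidates.}
Consider one trial, and condition on $z$ and thus on the exact anchor $x=x(z/\sqrt R)$.
For the analysis, let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1]^N$, and set
\[
U_i=\frac{((\alpha+i\beta)\bmod p)+\xi_i}{p},\qquad g_i^\circ=\nabla F(x+U_i)\,.
\]
Since $p$ is a prime larger than $m$, the $U_i$ are uniform on $[0,1]^N$ and pairwise independent.
If Lemma~\ref{lem:slow} succeeds, the point used in \eqref{eq:candidates} is within $3R^{-21}\le\tau^2$ of $x+U_i$.
Call the trial \emph{accurate} if $\|g_i-g_i^\circ\|\le1/R$ for all $i$.
By Lemma~\ref{lem:fd}, Markov's inequality and a union bound, it is inaccurate with probability at most $R^{-4}+6N\tau mR\le2R^{-4}$.

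\emph{An accurate trial that passes the check is correct.}
We have $|\ip{g_i,v}|\le|\ip{g_i^\circ,v}|+\|v\|/R\le2F(v)$ and $|v_j|/R\le F(v)$, which gives the left inequality in \eqref{eq:sandwich}.
The check ensures $F(G^{-1}e_j)\le\lambda/(2N)$ for all $j$.
The right inequality follows by writing $v=\sum_j(Gv)_j\,G^{-1}e_j$.

\emph{A trial passes with probability at least $1/2$.}
Let $\Gamma=\E_U[\nabla F(x+U)\nabla F(x+U)^\top]$.
Since $\|g_i^\circ\|\le1$, pairwise independence gives, in the Frobenius norm,
\[
\E\,\Big\|\frac1m\sum_{i\in[m]}g_i^\circ g_i^{\circ\top}-\Gamma\Big\|_{\mathrm F}^2\ \le\ \frac1m\,.
\]
So this norm is at most $R^{-2}$ with probability at least $7/8$.
If the trial is also accurate, then for all $v$,
\[
\E_U|\ip{\nabla F(x+U),v}|\ \le\ \sqrt{v^\top\Gamma v}\ \le\ \max_i|\ip{g_i^\circ,v}|+\frac{\|v\|}R\ \le\ \max_i|\ip{g_i,v}|+\frac{2\|v\|}R\,.
\]
By \eqref{eq:spanner}, the bracket in \eqref{eq:anchor_bound} is then at most $8N^{3/2}\|Gv\|_\infty$.
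If the event of Theorem~\ref{thm:anchor} holds as well, a second use of \eqref{eq:spanner} gives
\[
F(v)\ \le\ 68\,N^{9/2}R^{3/4}\,\|Gv\|_\infty\qquad\text{for all }v.
\]
Since $\lambda=R^{7/8}$, the check passes.
This has probability at least $\frac34-\frac18-2R^{-4}\ge\frac12$.

The trials are independent, so the algorithm fails with probability at most $2^{-4k}+8kR^{-4}\le R^{-3}$.
\end{proof}

\subsection{Layers}\label{sec:layers}

Theorem~\ref{thm:pointers} reduces the conditioning of a norm from $R$ to about $R^{7/8}$.
A general body is not symmetric, and its conditioning $\kappa$ may be far larger than $R$.
Algorithm~\ref{alg:layer} handles the second issue by looking only at $\K'=\K\cap R\ball$.
It handles the first by symmetrizing $\K'$ about a center $c$, which it moves whenever the symmetrized body misses a far point of $\K'$.
Let $n$ be the power of two with $Nk<n\le2Nk$.

\begin{algorithm}[ht]
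\begin{lstlisting}
def layer($\K$):
  $\K'=\K\cap R\ball$; $c=0$
  repeat $n$ times:
    $F(v)=\max\{\gamma_{\K'-c}(v),\ \gamma_{\K'-c}(-v)\}$
    $G$ = pointers($F$)
    for $g$ among the rows of $G$ and of $-G$:
      $y$ = support point of $\K'$ for $g$
      if $\ip{g,y}>8n$: $c=c+y/(4n)$; go to the next repetition
    return $c$ and $G$  # the map $\Phi(y)=c+(\lambda G)^{-1}y$
  fail
\end{lstlisting}
\caption{Building one layer. Support points come from Lemma~\ref{lem:support}.}
\label{alg:layer}
\end{algorithm}

\begin{lemma}[Building a layer]\label{lem:layer}
Let $\K$ be $\kappa$-round with $\kappa\ge R$, and let it have a test.
With probability at least $1-4NkR^{-3}$, Algorithm~\ref{alg:layer} returns $O(Nk)$ bits describing an affine map $\Phi$ such that $\Phi^{-1}(\K)$ is $\kappa R^{-1/16}$-round.
It uses $R^{O(1)}$ time and tests at precision $O(k)$, and $O(Nk)$ bits.
\end{lemma}
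\begin{proof}
The subroutines fail with total probability at most $n(R^{-3}+2NR^{-4})\le4NkR^{-3}$.
Assume that none fails.
Suppose that the center has been moved $i\le n$ times, using the points $y_1,\dots,y_i\in\K'$, and let
\[
Z_i=\ball+\frac1{4n}\sum_{s\in[i]}[-y_s,y_s],\qquad S=(\K'-c)\cap(c-\K')\,.
\]
A point of $c+Z_i$ has the form $\frac12(2u)+\sum_s\theta_sy_s$ with $u\in\ball$ and $\theta_s\in[0,\frac1{2n}]$.
The weights sum to at most $1$ and $2\ball\subseteq\K'$, so this point lies in $\K'$.
Since $Z_i$ is symmetric,
\[
\ball\ \subseteq\ Z_i\ \subseteq\ S\ \subseteq\ R\ball\,.
\]
The norm $F$ is the gauge of $S$, so Lemma~\ref{lem:gauge} and Theorem~\ref{thm:pointers} apply.
By \eqref{eq:sandwich} the rows of $G$ lie in $2\ball$, so Lemma~\ref{lem:support} applies too.
These statements give the claimed resources.

Suppose that $\ip{g,y}>8n$.
Then $F(y)>4n$ by \eqref{eq:sandwich}, so $u=y/(4n)$ is not in $Z_i$.
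By symmetry, every chord of $Z_i$ parallel to $u$ has length at most $2\|u\|$.
Adding $[-u,u]$ lengthens each such chord by $2\|u\|$, so $Z_{i+1}$ has at least twice the volume of $Z_i$.
This can happen at most $\log(R^N)=Nk<n$ times, and hence the algorithm returns.

If $\|y\|\le2$ then $F((\lambda G)^{-1}y)\le1$ by \eqref{eq:sandwich}, so $\Phi(y)\in c+S\subseteq\K$.
Thus $2\ball\subseteq\Phi^{-1}(\K)$.
For the outer ball, all $2N$ support points of the last repetition have $\ip{g,y}\le8n$.
By Lemma~\ref{lem:support}, $\|Gy\|_\infty\le16n+2\le18n$ for all $y\in\K'$.
If $y\in\K$, then both $Ry/\kappa$ and $c$ lie in $\K'$, and so
\[
\|\Phi^{-1}(y)\|\ =\ \lambda\|G(y-c)\|\ \le\ 36n\sqrt N\,\frac{\lambda\kappa}R\ \le\ \kappa R^{-1/16}.\qedhere
\]
\end{proof}

Building a layer is slow, but using it is fast.

\begin{lemma}[Using a layer]\label{lem:use}
There is a $b_0=O(k)$, with $b_0\ge2k$, such that the following holds for every successfully built layer $\Phi$ and every $b\ge b_0$.
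Given a $b$-bit vector $y$, one can deterministically compute a $(b+2k)$-bit vector $y^-$ with
\begin{equation}\label{eq:nested}
y^-+2^{-b-2k}\ball\ \subseteq\ \Phi(y+2^{-b}\ball)\,,
\end{equation}
using $O(Nb)$ bits, and $(Nb)^{O(1)}$ time and tests for $\K$ at precision at most $b_0$.
Testing $y^-$ for $\K$ at precision $b+2k$ is then a test of $y$ for $\Phi^{-1}(\K)$ at precision $b$.
\end{lemma}
\begin{proof}
By \eqref{eq:sandwich}, $2\|v\|/R\le\|\lambda Gv\|\le2\sqrt N\lambda\|v\|\le R\|v\|$.
So $\|\Phi(y)\|\le2^{b+2k-1}$, and $\Phi(y+2^{-b}\ball)$ contains the ball of radius $2^{-b}/R$ around $\Phi(y)$.
With Lemma~\ref{lem:algebra}, compute a $(b+2k)$-bit vector $y^-$ within $\sqrt N\,2^{-b-2k}$ of $\Phi(y)$.
Since $\sqrt N+1\le R$, it satisfies \eqref{eq:nested}.
Each requested row is recomputed by Theorem~\ref{thm:pointers} and Lemma~\ref{lem:gauge}, with tests at a precision $O(k)$ that depends neither on $b$ nor on $\K$.
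Take $b_0$ at least this precision and at least the bit length of $c$ and of the rows.
The last claim follows from \eqref{eq:nested} and the definition of a test.
\end{proof}

A test at a precision below $b_0$ is answered by running it at precision $b_0$.

\subsection{Stacks}\label{sec:stacks}

We now build layers on top of each other.
The memory stays linear because only the last call in Lemma~\ref{lem:use} needs a high precision, and nothing has to be remembered during that call.

\begin{theorem}[Rounding in linear memory]\label{thm:stack}
Let $\K$ be $\kappa$-round with $\log\kappa=O(\Lambda)$.
Suppose that it has a test which, at precision $O(\Lambda)$, takes time $(N\Lambda)^{O(1)}$ and $O(N\Lambda)$ bits.
With probability at least $1-R^{-2}$, in total time $\exp O(\sqrt{\Lambda\log(N\Lambda)})$ and with $O(N\Lambda)$ bits in total, one can find
\begin{itemize}
\item[(i)] the description of an affine map $\Phi$ such that $\Phi^{-1}(\K)$ is $R$-round, and
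\item[(ii)] an $O(\Lambda)$-bit vector $\bar y\in\K$ such that $\bar y-\frac{1}{2R}(y-\bar y)\in\K$ for all $y\in\K$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $J\ge0$ be the least integer with $\kappa R^{-J/16}\le R$.
Then $Jk\le16\log\kappa=O(\Lambda)$.
Set $\K_0=\K$.
For $j\in[J]$, build a layer $\Phi_j$ for $\K_{j-1}$, and set $\K_j=\Phi_j^{-1}(\K_{j-1})$, with the test of Lemma~\ref{lem:use}.
Once the first $j$ layers are stored, this test is deterministic, as the next layer requires.
By Lemma~\ref{lem:layer}, all layers succeed except with probability $4JNkR^{-3}\le R^{-2}$, and then (i) holds for $\Phi=\Phi_1\circ\dots\circ\Phi_J$.

For (ii), start from the vector $0$ at precision $b_0$, and apply the map $y\mapsto y^-$ for the layers $J,\dots,1$.
The result $\bar y$ has precision $b_0+2kJ=O(\Lambda)$, and $\bar y\in\Phi(\ball)$ by \eqref{eq:nested}.
For $y\in\K$, the preimage under $\Phi$ of $\bar y-\frac1{2R}(y-\bar y)$ thus has norm at most $1+\frac{R+1}{2R}\le2$, so it lies in $\K_J$.

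\emph{Memory.}
The descriptions of the layers take $O(JNk)=O(N\Lambda)$ bits, and building one takes $O(Nk)$ more, apart from the tests.
All tests are started at precision $O(k)$, and the precision grows by at most $2k$ per layer, so it is always $O(\Lambda)$.
Let $M_0=O(N\Lambda)$ bound the workspace of a test for $\K_0$.
Let $M_j(b)$ be the workspace of a test for $\K_j$ at precision at most $b$, where $b\ge b_0$.
While it computes $y^-$, this test holds at most $CNb$ bits for a constant $C$, and makes calls at precision at most $b_0$.
It then erases everything except $y^-$ and hands control to the test for $\K_{j-1}$.
Hence
\[
M_j(b)\ \le\ \max\big\{CNb+M_{j-1}(b_0),\ \ M_{j-1}(b+2k)\big\}\,.
\]
Since $2k\le b_0$, induction gives $M_j(b)\le M_0+CN(b+jb_0)=O(N\Lambda)$.

\emph{Time.}
By Lemma~\ref{lem:use}, a test for $\K_j$ costs $(N\Lambda)^{O(1)}$ time and tests for $\K_{j-1}$, and thus time $(N\Lambda)^{O(j+1)}$ in all.
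By Lemma~\ref{lem:layer}, the total is at most
\[
R^{O(1)}(N\Lambda)^{O(J+1)}\ =\ \exp O\Big(k+\frac{\Lambda\log(N\Lambda)}{k}\Big).
\]
The choice of $k$ in \eqref{eq:parameters} balances the two terms.
\end{proof}

\section{APPLICATIONS}\label{sec:applications}

\subsection{Convex Minimization in Linear Memory}

Theorem~\ref{thm:stack}~(ii) finds a point deep inside a body.
Applied to a sublevel set of $f$, it removes a fraction $\Omega(1/R)$ of the optimality gap.
This is enough, because we can afford $R^{O(1)}$ repetitions.

\begin{algorithm}[ht]
\begin{lstlisting}
def minimize($f$, $D$, $\eps$):
  $\sigma=2^{-\Lambda}/(64R)$; $x_0=0$
  for $i=0,\dots,6R\Lambda-1$:
    $x'$ = $(1-\sigma)x_i$, rounded to within $\sigma/2$ on a fixed dyadic grid
    $u$ = ($f(x_i)$ to within $D\sigma$) + $4D\sigma$  # level
    $\K=\{y:f(x'+\sigma y/4)\le u\}$
    build a stack for $\K$; compute $\bar y$; erase the stack
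    $x_{i+1}=x'+\sigma\bar y/4$
  return $x_{6R\Lambda}$
\end{lstlisting}
\caption{One run of the minimization algorithm. Only the current iterate is kept.}
\label{alg:minimize}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Consider Assumption~\ref{ass:loss}, let $\eps\in(0,1]$, and let $\Lambda=\lceil\log(ND/\eps)\rceil$.
There is a randomized algorithm that, with probability at least $1-\eps$, returns $x$ with $f(x)\le f(x^*)+\eps$.
It uses $O(N\Lambda)$ bits of memory, and its number of queries and its running time are at most
\[
\exp O\Big(\sqrt{\Lambda\log(N\Lambda)}\Big).
\]
\end{theorem}
\begin{proof}
Consider iteration $i$ of Algorithm~\ref{alg:minimize}, and assume that $f(x_i)\le\eps/8$, which holds for $i=0$.
Note that $RD\sigma\le\eps/128$.
Then $3D\sigma\le u-f(x_i)\le5D\sigma$ and $u\le1$.

\emph{The body is round.}
For $v\in\ball$, convexity and $f\ge-D$ give
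\[
f((1-\sigma)x_i+\sigma v)\ \le\ (1-\sigma)f(x_i)+\sigma\ \le\ f(x_i)+2D\sigma\ \le\ u-D\sigma\,.
\]
So the convex function $\varphi(y)=f(x'+\sigma y/4)-u$ is at most $-D\sigma$ on $2\ball$.
It is infinite outside $\kappa\ball$, where $\kappa=8D/\sigma$.
Hence $\K=\{\varphi\le0\}$ is $\kappa$-round, and $\log\kappa=O(\Lambda)$.

\emph{It has a test.}
Given $y$ and $b$, let $\theta=2^{-b}/\kappa$.
With one query, compute $f(x'+\sigma y/4)$ to within $\theta D\sigma/2$, and accept if the answer is at most $u$.
If $y+2^{-b}\ball\subseteq\K$, then $(1+\theta)y\in\K$, so $\varphi(y)\le-\theta D\sigma/(1+\theta)\le-\theta D\sigma/2$ and $y$ is accepted.
Conversely, if $y$ is accepted, then $\varphi(y)\le\theta D\sigma/2$, and in particular $\|y\|\le\kappa$.
Then $\varphi((1-\theta)y)\le\theta D\sigma/2-\theta D\sigma<0$, so $y+2^{-b}\ball$ meets $\K$.

\emph{Progress.}
Theorem~\ref{thm:stack} therefore applies.
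If it succeeds, then since $f(x^*)\le u$, the point $x^\circ=x_{i+1}-\frac1{2R}(x^*-x_{i+1})$ has $f(x^\circ)\le u$.
We have $x_{i+1}=(2Rx^\circ+x^*)/(2R+1)$, so the gap $\Delta_i=f(x_i)-f(x^*)$ satisfies
\[
\Delta_{i+1}\ \le\ \frac{2R}{2R+1}\big(u-f(x^*)\big)\ \le\ \Big(1-\frac1{3R}\Big)\Delta_i+5D\sigma\,.
\]
Unrolling gives $\Delta_i\le e^{-i/(3R)}\Delta_0+15RD\sigma\le e^{-i/(3R)}\Delta_0+\eps/8$.
This preserves the hypothesis $f(x_i)\le\eps/8$.
Since $\Delta_0\le D$, the final gap is at most $De^{-2\Lambda}+\eps/8\le\eps/2$.

\emph{Resources and confidence.}
The rounding of $x'$ keeps all iterates $O(\Lambda)$-bit vectors.
A run calls Theorem~\ref{thm:stack} $6R\Lambda$ times, so with probability at least $1-6\Lambda/R\ge\frac12$ it succeeds within the stated time and memory.
Abort any run that fails or would exceed these bounds, and let it return $0$.
Make $\Lambda$ independent runs, evaluate each output to within $\eps/4$, and keep the best.
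With probability at least $1-2^{-\Lambda}\ge1-\eps$ some run succeeds, and then the point kept has gap at most $\eps$.
\end{proof}

\begin{corollary}[No polynomial barrier]\label{cor:lipschitz}
Let $\eps\le1/N$ and $\eta\in(0,1]$.
With $O(N\log\frac1\eps)$ bits of memory, any $1$-Lipschitz convex function on $\ball$ can be minimized to accuracy $\eps$, with probability at least $1-\eps$, using at most
$C_\eta\,N^{O(1/\eta)}\,\eps^{-\eta}$ function values, where $C_\eta$ depends only on $\eta$.
If $\log N=o(\log\frac1\eps)$, the number of values is $\eps^{-o(1)}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $D=1$, so that $\Lambda=\Theta(\log\frac1\eps)$.
For any constant $C$ we have $C\sqrt{\Lambda\log(N\Lambda)}\le\eta\Lambda/2+C^2\log(N\Lambda)/(2\eta)$, and $\Lambda^{O(1/\eta)}\le C_\eta2^{\eta\Lambda/2}$.
The last claim holds because then $\log(N\Lambda)=o(\Lambda)$.
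\end{proof}

\begin{remark}[Optimization is easier than feasibility]
In the feasibility problem one must find a point of a convex subset of $\ball$ that contains a ball of radius $\eps$, given a separation oracle whose answers may depend on the round.
By Theorem~2 of \citet{blanchard2024}, for $\delta\in[0,\frac14]$ and $N^{-1/2}\ge\eps\ge\exp(-N^{o(1)})$, a randomized algorithm with fewer than $N^{1+\delta}$ bits needs $N^{-2\delta}\eps^{-2(1-4\delta)+o(1)}$ queries.
Take $\eps=N^{-\log N}$ and $O(N\log\frac1\eps)$ bits.
Feasibility then needs $N^{\Omega(\log N)}$ queries, while optimization needs only $N^{O(\sqrt{\log N})}$.
So the two problems, which cutting planes solve at the same cost, are superpolynomially apart in linear memory.
Our proof uses two properties that such a separation oracle lacks: answers can be obtained again, and they come from one convex function, which makes $H$ positive definite in Theorem~\ref{thm:anchor}.
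\end{remark}

\subsection{Scale-Free Anytime Regret on a Fixed Loss}

Let $\ell:\ball\to\Reals$ be convex and $L$-Lipschitz, with $L$ unknown.
In round $t$ the learner plays $x_t\in\ball$ and observes only $\ell(x_t)$.
Its regret is $\mathcal R_T=\sum_{t\in[T]}(\ell(x_t)-\min\ell)$.
The gradients of a non-smooth loss need not vanish near the minimum, so the scale-free bounds of \citet{orabona2018} and \citet{orseau2021} give $O(L\sqrt T)$ here.

\begin{theorem}\label{thm:regret}
There is a learner that knows neither $T$ nor $L$, whose plays are unchanged when $\ell$ is shifted or multiplied by a positive constant, and such that for all $T\ge1$, with $\Lambda_T=\lceil\log(NT)\rceil$,
\[
\E\,\mathcal R_T\ \le\ L\,\exp O\Big(\sqrt{\Lambda_T\log(N\Lambda_T)}\Big).
\]
Up to round $T$ it stores $O(N\Lambda_T)$ bits, together with an offset and a scale that are used only to normalize the observed losses.
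\end{theorem}
\begin{proof}
First play $0$ and the points $\pm e_j$, and let $V=\max_{j,\pm}\ell(\pm e_j)-\ell(0)\in[0,L]$.
The convex hull of these points contains $\ball/\sqrt N$, so $\ell\le\ell(0)+V$ on that ball.
If $V=0$, then $\ell$ is constant there by convexity, so $0$ is a minimizer and we play it forever.
Otherwise let $f(y)=(\ell(y/\sqrt N)-\ell(0))/V$ on $\sqrt N\ball$, and $f=+\infty$ elsewhere.
This function satisfies Assumption~\ref{ass:loss} with $D=\lceil\sqrt N\rceil$, and it does not change when $\ell$ is shifted or rescaled.

In epoch $s=1,2,\dots$, run the algorithm of Theorem~\ref{thm:main} on $f$ with $\eps=2^{-s}$.
A query at $y$ in the domain is answered by playing $y/\sqrt N$, and other queries need no round.
Then play the rescaled output for $2^s$ rounds, or $0$ if the output is outside the domain.
Each round has regret in $[0,2L]$, and the last $2^s$ rounds of the epoch have expected regret at most $2^s(\eps V+2L\eps)\le3L$.
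At most $1+\log T$ epochs start by round $T$, and each has $\Lambda=O(\Lambda_T)$.
Summing the query bounds of Theorem~\ref{thm:main} gives the result.
\end{proof}

\section{RELATED WORK}\label{sec:related}

\paragraph{Memory lower bounds.}
\citet{marsden2022} proved that convex optimization with $N^{1+\delta}$ bits needs $\tilde\Omega(N^{4(1-\delta)/3})$ queries.
Stronger trade-offs are due to \citet{blanchard2023a}, \citet{chen2023} and \citet{menart2026}.
These results concern the power of $N$, and they are consistent with ours.
\citet{blanchard2024} obtained a polynomial dependence on $1/\eps$ for feasibility, and expressed the hope that the techniques would lead to results for optimization.
Corollary~\ref{cor:lipschitz} shows that for randomized algorithms this dependence does not carry over.

\paragraph{Algorithms with little memory.}
The closest upper bound is the recursive cutting-plane method of \citet{blanchard2023b}.
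With $O(N\log\frac1\eps)$ bits it makes $(O(\log\frac1\eps))^N$ queries, which improves on gradient descent when $\eps\le\exp(-\Omega(N\log N))$.
Unlike ours it is deterministic and solves feasibility, and its bound is the better one once $\log\frac1\eps$ exceeds roughly $N^2$.
\citet{kelner2022} obtain fast low-memory methods for sums of smooth, strongly convex functions of different scales that act on orthogonal subspaces.
We assume no such structure.

\paragraph{Anchors.}
\citet[Section~3.1]{blanchard2024} notes, as an obstacle to lower bounds, that all the pieces of a Nemirovski function can be seen again by sampling near a point where they are tied.
Theorem~\ref{thm:anchor} shows that a quantitative form of this holds for every norm.
Its proof combines two known ideas.
Tilting a function to find points of large curvature is the method behind the Alexandrov--Bakelman--Pucci estimate \citep{caffarelli1995}.
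Bounding the Jacobian of a perturbed minimizer by integration by parts appears in the analysis of Follow The Perturbed Leader \citep{abernethy2014}.
We do not know of an earlier use of such points to store a preconditioner.

\paragraph{Pointers, layers and subroutines.}
The row selection in Algorithm~\ref{alg:pointers} computes the barycentric spanner of \citet{awerbuch2008}, and \eqref{eq:candidates} uses two-point sampling \citep{chor1989}.
Tests are the weak membership oracles of \citet{grotschel1988}, and Lemma~\ref{lem:fd} follows \citet{lee2018}.
Rounding a body through its intersections with balls is familiar from volume algorithms \citep[e.g.,][]{jia2021}, and optimizing through approximate centers is also classical \citep[e.g.,][]{bertsimas2004}.
Those algorithms store their affine maps explicitly.
Lemma~\ref{lem:algebra} uses traces of powers as in \citet{csanky1976}; see \citet{wiedemann1986} for solving linear systems from matrix--vector products in linear space.

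\section{CONCLUSION}

A learner that faces a fixed convex loss can use an $N\times N$ preconditioner while storing no more than gradient descent does.
This replaces the polynomial dependence on $1/\eps$ by a subpolynomial one, with optimal memory.
Two questions remain.
The first is whether $(N\log\frac1\eps)^{O(1)}$ queries suffice.
In our construction, the bottleneck is the cost $R^{O(1)}$ of building a layer, in particular the scan for rare gradients.
The second is whether a deterministic algorithm can match Theorem~\ref{thm:main}.

\appendix

\section{SUBROUTINES: DETAILED PROOFS}\label{apdx:routines}

\begin{proof}[Proof of Lemma~\ref{lem:gauge}]
The gauge of $\K'-c$ is the maximum of the gauges of $\K-c$ and of $R\ball-c$.
The ball has an explicit test, so it suffices to evaluate $\gamma=\gamma_{\K-c}$, which is $1$-Lipschitz.
Let $\zeta=R^{-O(1)}$ be the required accuracy, and let $v$ be short.
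For $s\ge\zeta/4$, round $c+v/s$ to a $b$-bit vector and test it.
With $\eta=(1+\sqrt N)2^{-b}$, acceptance implies $\gamma(v)\le s(1+\eta)$, and rejection implies $\gamma(v)\ge s(1-\eta)$.
Bisect on $s\in[0,\|v\|_1]$ until the interval has length at most $\zeta/2$.
This takes $O(k)$ tests, and some $b=O(k)$ ensures $s\eta\le\zeta/2$ in all of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fd}]
Each coordinate is at most $1+2\tau\le2$ in absolute value.
Let $d_j(y)=(h(y+\tau e_j)-h(y))/\tau$.
If $\|y'-y\|\le\tau^2$, then coordinate $j$ of $\hat\nabla_\tau h(y')$ is within $4\tau$ of $d_j(y)$.
By convexity, for almost every $y$,
\[
0\ \le\ d_j(y)-\partial_jh(y)\ \le\ \partial_jh(y+\tau e_j)-\partial_jh(y)\,.
\]
Integrating the right-hand side over $y_j$ in an interval of length $\delta$ gives the difference of two increments of $h$ over a length $\tau$.
Its mean is therefore at most $2\tau/\delta$.
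Sum $4\tau+2\tau/\delta\le6\tau/\delta$ over the $N$ coordinates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
By \eqref{eq:hessian}, the Hessian of the objective lies between $\mu I$ and $\nu I$, where $\nu=7N^2/\delta$.
Its minimizer has norm at most $2/\mu$.
An exact gradient step of size $1/\nu$ contracts the distance to the minimizer by a factor $1-\mu/\nu$.
Start at $0$, and suppose that each step is made with an error of at most $\zeta$, including rounding.
After $i$ steps the distance is at most $(1-\mu/\nu)^i\,2/\mu+\zeta\nu/\mu$.
So $R^{O(1)}$ steps with $\zeta=R^{-O(1)}$ suffice, and the iterates are short.

It remains to estimate $\nabla h_\delta(x)=\E_{z\sim\pi}\nabla h(x+\delta z)$.
Average $\hat\nabla_\tau h$ over $q$ independent points $x+\delta z$, each generated to within $\tau^2$, keeping only the running sum.
Since $\pi\le e$, Lemma~\ref{lem:fd} shows that the expected error is at most $q^{-1/2}+6eN\tau/\delta$.
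Take $q$ and $1/\tau$ to be large enough constant powers of $R$.
Markov's inequality and a union bound over the steps finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
Let $h=\max\{1,\gamma_{\K'}\}$, which is available by Lemma~\ref{lem:gauge}.
Let $w=g/(4R)$ and $s=\max_{\K'}\ip{w,\cdot}\le\frac12$.
The function $\Psi=h-\ip{w,\cdot}$ is $2$-Lipschitz, and it equals $1-s$ at some point of $R\ball$.
Lemma~\ref{lem:slow} with $r=5$ and $\delta=\mu=R^{-5}$ thus gives an $x$ with
\[
\Psi(x)\ \le\ 1-s+2\delta\sqrt N+\tfrac12\mu R^2+2R^{-5}\ \le\ 1-s+R^{-3}.
\]
The point $x'=x/h(x)$ lies in $\K'$, and $\Psi(x)=h(x)(1-\ip{w,x'})\ge1-\ip{w,x'}$.
Hence $\ip{g,x'}\ge\max_{\K'}\ip{g,\cdot}-4R^{-2}$.
Output a short $y$ within $\frac14$ of $x'/2$.
It lies in $\K'$ because $2\ball\subseteq\K'$, and it satisfies the required inequality because $\|g\|\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:algebra}]
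The matrix $M=2^bG$ has integer entries.
By Hadamard's inequality and $\log N\le b$, its determinant has $O(Nb)$ bits.
It is therefore determined by its residues modulo the first $O(Nb)$ primes $q>N$.
Each of these primes is $(Nb)^{O(1)}$, and so has $O(b)$ bits.

For one such prime, compute $\tr(M),\dots,\tr(M^N)$ modulo $q$ by multiplying each basis vector by $M$ a total of $N$ times, requesting one row at a time.
Newton's identities divide only by $1,\dots,N$, so they give $\det M$ modulo $q$ from these traces.
This needs $O(N)$ residues.
Process the primes one after the other, keeping only their product and the determinant modulo that product, by the Chinese remainder theorem.
These two integers have $O(Nb)$ bits.

By Cramer's rule, each coordinate of $G^{-1}y$ is a ratio of two such determinants.
Compute the coordinates one at a time by long division.
Since $\|G^{-1}\|\le2^{O(b)}$, each result takes $O(b)$ bits.
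\end{proof}

\section*{Table of Notation}

\begin{tabular}{l|l}
Notation & Meaning\\
\hline
$N$, $\ball$ & dimension, Euclidean unit ball\\
$\eps$, $D$ & target accuracy, radius of the domain\\
$\Lambda$ & $\lceil\log(ND/\eps)\rceil$\\
$R=2^k$ & range of scales examined by one layer\\
$\lambda$ & $R^{7/8}$, the distortion left by one preconditioner\\
$\K$, $\K'$, $\gamma_\K$ & a body, its part inside $R\ball$, its gauge\\
$\pi$, $h_\delta$ & smoothing density, and $h$ smoothed at scale $\delta$\\
$\hat\nabla_\tau$ & computed finite-difference gradient with step $\tau$\\
$x(w)$, $a$ & anchor with tilt $w$, and its stored approximation\\
$G$ & preconditioner, whose rows are recomputed on request\\
$\Phi_j$, $J$ & affine map of layer $j$, number of layers\\
\end{tabular}

\end{document}
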